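\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\RMSE}{\mathrm{RMSE}}

\title{Cross-Cluster Centered Forests:\\ A Counterexample and a Short Proof of the Corrected Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training data fall into clusters, one can fit a forest to each cluster or a single forest to the merged data. For centered forests on $k$ uniform clusters, the main theorem of Ramchandran, Mukherjee and Parmigiani states that the ratio of the two root mean squared errors tends to $1/\sqrt2$, whatever the dimension, the number of clusters and the regression function. We cannot give a simpler proof of that statement, because it is false. It already fails for one covariate, two clusters and $f(x)=x$. We give instead a short, self-contained proof of a corrected theorem. If each cluster's forest is grown on that cluster's cube, and all trees have the same depth $d$ with $d\to\infty$ and $d2^d/n\to0$, then the ratio tends to $1/k$. This holds in every dimension, for every $k\ge2$ and for every Lipschitz function that is not constant on the clusters. If the two methods share their trees, the limit is $1$. Some regularity is necessary: among bounded functions, every limit in $(0,1)$ occurs.
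\end{abstract}

\section{Introduction}

Data pooled from several studies or sub-populations often occupy separate regions of the covariate space. Whether a predictor should be fitted to each region or to the pooled sample is then a practical question. Ramchandran, Mukherjee and Parmigiani \cite{RMP} propose the Cross-Cluster Weighted Forest (CCWF), which takes the first course, and report large gains in simulations and on genomic data. Their theoretical support is \cite[Theorem 3.1]{RMP}. It asserts that in an idealized model, the root mean squared error (RMSE) of the cluster-wise \textit{Ensemble} divided by that of the \textit{Merged} forest converges to $1/\sqrt2$, with no condition on the regression function. The closest other result is due to Ramchandran and Mukherjee \cite[Theorem 3]{RM}. For two clusters and a linear model, they give upper bounds on the two squared biases that differ by a factor of two. Upper bounds alone do not determine the ratio of the errors.

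The idealized learner is the centered forest of Breiman \cite{Breiman}, analyzed by Biau \cite{Biau} and Klusowski \cite{Klusowski}. From this literature we take the description of a leaf by multinomial split counts (see also Scornet \cite{Scornet}), and Klusowski's idea of averaging side lengths over trees before squaring. Klusowski also gives lower bounds on the bias for linear models. Arlot and Genuer \cite{AG} expand the bias of purely random forests for smooth functions. They bound the sampling error of a forest by that of its trees, as we do, and they recall the classical constant $1/12$ in the bias of a regressogram. Risk expansions in terms of pairs of independent trees appear in Mei, Fan and Lv \cite{MFL} and in Mei, Fan, Leng and Lv \cite{MFLL}. For linear models, the latter paper contains cross-tree terms of the same type as our $\gamma_d$, along with a Poisson kernel representation of them.

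We show that \cite[Theorem 3.1]{RMP} does not hold, and we determine the actual limit. The argument in \cite{RMP} expands the squared bias over pairs of observations and estimates products of inverse leaf counts. We avoid that calculation by treating a forest, up to negligible error, as an average of commuting orthogonal projections. These can be diagonalized together, as in the standard tensor Haar decomposition, and a union bound then reduces the problem to one coordinate. One calculation covers both learners, since they differ essentially only in mesh width. Our proofs do not rely on any result from the papers cited.

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:theory} states the counterexamples and the corrected theorem, and Section~\ref{sec:conc} discusses their scope. All proofs are in Appendix~\ref{app}.

\section{Algorithm Overview}\label{sec:alg}

CCWF clusters the covariates, fits a Random Forest within each cluster, and combines the forests by stacked regression. The theorem in \cite{RMP} concerns the following simplification, as do all our results.
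\begin{enumerate}
\item Divide the sample according to its true clusters.
\item Fit a centered forest to each part.
\item At a new point, report the prediction of the forest whose cluster contains that point.
\end{enumerate}
This is the \textit{Ensemble}. The \textit{Merged} learner is one centered forest fitted to the whole sample.

\section{Theory}\label{sec:theory}

\subsection{Notation}

Fix a dimension $S\ge1$ and a number of clusters $k\ge2$. Put $Q_b=[\frac{b-1}{k},\frac bk]^S$ and $Q=\bigcup_{b=1}^kQ_b$. Let $\mu$ be the uniform distribution on $Q$, which has density $k^{S-1}$. As in \cite[Theorem 3.1]{RMP}, the training points $\bx_1,\dots,\bx_n$ and the test point $\bx_\star$ are independent with law $\mu$, and $Y_i=f(\bx_i)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$, and we ignore $\mu$-null sets. For a predictor $\hat Y$,
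\[
\MSE(\hat Y)=\E\big(\hat Y(\bx_\star)-f(\bx_\star)\big)^2=\E\|\hat Y-f\|^2,
\qquad \RMSE(\hat Y)=\MSE(\hat Y)^{1/2}.
\]

\subsubsection{Modeling Approaches}

A centered tree starts from a root cube. Each node is halved along a uniformly chosen coordinate, independently of the other nodes and of the data, until depth $d=d_n\ge1$ is reached. In the notation of \cite{RMP}, $d=\lceil\log_2c_n\rceil$. The tree predicts the mean response in the leaf containing $\bx_\star$, or $0$ if that leaf is empty. The forest is the expectation of this prediction over the random splits.

We write $\hat Y_M$ for the \textit{Merged} forest rooted at $[0,1]^S$, and $\hat Y_E$ for the \textit{Ensemble} whose $b$th forest is rooted at $Q_b$. This is the natural reading of the main text of \cite{RMP}. The appendix of that paper, however, uses the same leaf $A_n(\bx_\star,\theta)$ for both learners. We therefore also treat two conventions in which the trees are shared.
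\begin{itemize}
\item \emph{Shared cluster roots.} Both learners use a tree rooted at the cube $Q_b$ that contains $\bx_\star$. This gives the leaf dimensions in \cite[Remark A.2]{RMP}.
\item \emph{Shared unit root.} Both learners use trees rooted at $[0,1]^S$. We denote the resulting \textit{Ensemble} by $\hat Y_U$.
\end{itemize}

\subsection{Asymptotic Analysis}

To make empty leaves negligible, we assume that
\begin{equation}\label{eq:depth}
d\,2^d/n\to0 .
\end{equation}
This lies within the regime $c_n/n\to0$ of \cite{RMP}. Remark~\ref{rem:log} shows that the extra factor $d$ cannot be omitted from our results. We begin with the counterexamples.

\begin{proposition}\label{prop:counter}
\hfill
\begin{enumerate}
\item[(i)] With shared cluster roots, the Ensemble and the Merged are the same predictor, for all $n$, $S$, $k$ and $f$. With a shared unit root, they are the same predictor when $k=2$.
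\item[(ii)] If $S=1$, $f(x)=x$ and \eqref{eq:depth} holds, then $\RMSE(\hat Y_E)/\RMSE(\hat Y_M)\to1/k$.
\item[(iii)] Let $S=1$ and $k=2$. For each $r\in(0,1)$ there is a bounded $f$ such that, under \eqref{eq:depth}, $\RMSE(\hat Y_E)/\RMSE(\hat Y_M)\to r$.
\end{enumerate}
\end{proposition}

For $S=1$, $k=2$ and $f(x)=x$, the limit is thus $1/2$ or $1$, according to the convention. Under none of the three is it $1/\sqrt2$. Part (iii) shows further that no constant can be the limit of $\RMSE(\hat Y_E)/\RMSE(\hat Y_M)$ for all $f$, so a corrected theorem must restrict $f$. Lipschitz continuity is enough. Define
\[
\gamma_d=\E\,4^{-\max(J,J')},\qquad J,J'\ \text{independent }\mathrm{Binomial}(d,1/S).
\]

\begin{theorem}\label{thm:main}
Let $S\ge1$ and $k\ge2$. Let $f$ be Lipschitz on $[0,1]^S$ and not constant on $Q$, and put $G=\int|\nabla f|^2\,d\mu$. If $d\to\infty$ and \eqref{eq:depth} holds, then
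\[
\MSE(\hat Y_E)\sim\frac{G\gamma_d}{12k^2},
\qquad
\MSE(\hat Y_M)\sim\MSE(\hat Y_U)\sim\frac{G\gamma_d}{12}.
\]
In particular,
\[
\lim_{n\to\infty}\frac{\RMSE(\hat Y_E)}{\RMSE(\hat Y_M)}=\frac1k,
\qquad
\lim_{n\to\infty}\frac{\RMSE(\hat Y_U)}{\RMSE(\hat Y_M)}=1 .
\]
\end{theorem}

The qualitative conclusion of \cite{RMP} survives for $\hat Y_E$: it is more accurate than the \textit{Merged}, and the gain is a reduction in bias. The reason is that at equal depth its leaves are $k$ times shorter in every direction. The second limit shows that separating the clusters without shrinking the leaves gives no first-order gain.

One might hope to recover $1/\sqrt2$ by giving the cluster forests a different depth, since each sees only about $n/k$ points. This is not possible either.

\begin{corollary}\label{cor:depths}
Let $f$ be as in Theorem~\ref{thm:main}. Give $\hat Y_E$ and $\hat Y_M$ depths $d_E$ and $d_M$ that both tend to infinity and satisfy \eqref{eq:depth}. Then every subsequential limit of $\RMSE(\hat Y_E)/\RMSE(\hat Y_M)$ is $0$, $\infty$, or $k^{-1}(1-\frac1{2S})^{t}$ for an integer $t$. All finite limits are therefore rational, and none equals $1/\sqrt2$.
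\end{corollary}

\section{Conclusions}\label{sec:conc}

The universal limit $1/\sqrt2$ stated in \cite{RMP} is incorrect. For Lipschitz outcomes and equal depths, the limit is $1/k$ when each forest is rooted at its own cluster, and $1$ when the two learners share their trees. Our result has three limitations. First, it assumes regularity of $f$ and a growth condition on the depth. Proposition~\ref{prop:counter}(iii) and Remark~\ref{rem:log} show that restrictions of both kinds are needed. Second, like the statement it replaces, it concerns noiseless responses, fixed $S$ and $k$, and known uniform clusters. Third, it does not cover data-dependent splits or stacking weights. It therefore neither confirms nor contradicts the finite-sample experiments in \cite{RMP}.

\appendix
\section{Proofs of the Theoretical Results}\label{app}

\subsection{Centered Forests as Averages of Regressograms}

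For a finite partition $\Pi$ of $Q$, let $P_\Pi$ be the orthogonal projection that replaces a function by its $\mu$-average on each cell. Let $\hat f_\Pi$ be the regressogram: on each cell it equals the sample mean of the responses there, or $0$ if there are none.

Let $a\in\{1,k\}$, and let $\bm=(m_1,\dots,m_S)$ be nonnegative integers with sum $d$. Consider the regular grid on $[0,1]^S$ whose boxes $A$ have side lengths $2^{-m_j}/a$. Let $\Pi^a_\bm$ consist of the sets $A\cap Q_b$ of positive mass. For the grid with $a=1$, let $\Pi^M_\bm$ consist of the sets $A\cap Q$ of positive mass.

Along the path from the root to any fixed point, the split coordinates are independent and uniform. The vector $\bK$ of split counts is therefore $\mathrm{Multinomial}(d;1/S,\dots,1/S)$, whatever the point and the data. The leaf is the box containing the point in the grid indexed by $\bK$. Hence
\begin{equation}\label{eq:mixture}
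\hat Y_E=\E_\bK\hat f_{\Pi^k_\bK},\qquad
\hat Y_U=\E_\bK\hat f_{\Pi^1_\bK},\qquad
\hat Y_M=\E_\bK\hat f_{\Pi^M_\bK}.
\end{equation}
The cells of $\Pi^k_\bm$ have mass $1/(k2^d)$, and $\Pi^k_\bm$ refines both $\Pi^1_\bm$ and $\Pi^M_\bm$. So in all three partitions, every cell has
\begin{equation}\label{eq:cells}
\text{mass at least }\frac1{k2^d}
\qquad\text{and}\qquad
\text{diameter at most }\delta_\bm:=\sum_{j=1}^S2^{-m_j}.
\end{equation}
We also record that \eqref{eq:depth} implies
\begin{equation}\label{eq:empty}
e^{-n/(k2^d)}=o(t^d)\qquad\text{for every fixed }t>0 .
\end{equation}

\subsection{Statement and Proof of Lemma \ref{lem:reg}}

The following standard estimate is all we need to know about the sample; compare \cite[Proposition 2]{AG}.

\begin{lemma}\label{lem:reg}
If $f\in L^2(\mu)$ and every cell of $\Pi$ has mass at least $q>0$, then
\[
\MSE(\hat f_\Pi)-\|f-P_\Pi f\|^2=\E\|\hat f_\Pi-P_\Pi f\|^2
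\le\frac{2}{nq}\|f-P_\Pi f\|^2+\|f\|^2e^{-nq}.
\]
\end{lemma}

\begin{proof}
The equality is Pythagoras' theorem. Let $f_A$ and $v_A$ be the mean and variance of $f$ on a cell $A$, and let $N_A\sim\mathrm{Binomial}(n,\mu(A))$ be the number of training points in it. Given $N_A\ge1$, the sample mean on $A$ has mean $f_A$ and variance $v_A/N_A$. Thus
\begin{equation}\label{eq:exact}
\E\|\hat f_\Pi-P_\Pi f\|^2=\sum_{A\in\Pi}\mu(A)\Big\{v_A\,\E\frac{\one\{N_A\ge1\}}{N_A}+f_A^2(1-\mu(A))^n\Big\}.
\end{equation}
Now use $\E[\one\{N_A\ge1\}/N_A]\le\E[2/(N_A+1)]\le2/(nq)$, together with $\sum_A\mu(A)v_A=\|f-P_\Pi f\|^2$ and $\sum_A\mu(A)f_A^2\le\|f\|^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}

\begin{proof}
(i) In both cases, the leaf containing $\bx_\star$ meets only the cluster of $\bx_\star$. With cluster roots, this holds by construction. With the unit root and $k=2$, it holds because the first split separates $Q_1$ from $Q_2$. Tree by tree, the two learners therefore average the same responses.

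(ii) When $S=1$, the law $\mu$ is uniform on $[0,1]$. The predictors $\hat Y_M$ and $\hat Y_E$ are the regressograms with $\nu=2^d$ and $\nu=k2^d$ equal bins. For $f(x)=x$ we have $\|f-P_\Pi f\|^2=1/(12\nu^2)$. By Lemma~\ref{lem:reg} and \eqref{eq:empty},
\[
\MSE(\hat Y_M)\sim\frac{4^{-d}}{12},\qquad \MSE(\hat Y_E)\sim\frac{4^{-d}}{12k^2}.
\]

(iii) Let $\varepsilon_l(x)$ be $1$ or $-1$ according as the $l$th binary digit of $x$ is $1$ or $0$, and put $f=\sum_{l\ge1}r^l\varepsilon_l$. The $\varepsilon_l$ are independent symmetric signs, so averaging over $2^s$ equal bins retains exactly the first $s$ terms. Hence $\|f-P_\Pi f\|^2=r^{2s+2}/(1-r^2)$. By Lemma~\ref{lem:reg} and \eqref{eq:empty}, each MSE is asymptotic to this quantity, with $s=d$ for $\hat Y_M$ and $s=d+1$ for $\hat Y_E$.
\end{proof}

\begin{remark}[Where the earlier argument fails]
For the leaves used in \cite{RMP}, part (i) says that the weights called $W_i$ and $H_i$ there are equal. The ratio evaluated in that proof thus has the same numerator and denominator. The constant $2$ enters in its step (iii). There a conditional expectation $\E[Z\mid B]$ is replaced by $\E[Z]/\Prob(B)$ instead of $\E[Z\one_B]/\Prob(B)$, which multiplies the \textit{Ensemble} term alone by $k/2$. Its step (iv) then gives the counts $T_1$ and $U$ different binomial laws, although they are the same random variable when $\bx_\star\in Q_1$. That proof also assumes that the test leaf is nonempty. In (ii) and (iii) above, conditioning on this event gives the error $\|f-P_\Pi f\|^2(1+\E[1/N_A\mid N_A\ge1])$, so the limits do not change.
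\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

Let $L$ be a Lipschitz constant for $f$, and put $\rho=1-\frac1{2S}$. We have $G>0$. Indeed, $G=0$ would make $f$ constant on each $Q_b$, and hence on $Q$, since consecutive cubes share a corner. The proof has four steps.
\begin{enumerate}
\item[(i)] We estimate $\gamma_d$ and show that small split counts contribute little to it.
\item[(ii)] We compute the error of averaging along one coordinate.
\item[(iii)] We add up the coordinates with a union bound.
\item[(iv)] We show that sampling, and leaves that meet two clusters, are negligible.
\end{enumerate}

\begin{proof}
\textbf{(i)} We have $\E2^{-J}=\rho^d$ and $4^{-\max(J,J')}\le2^{-J}2^{-J'}$. Keeping only the event $J=J'$ and applying Cauchy--Schwarz for the lower bound, we get
\begin{equation}\label{eq:gamma}
\frac{\rho^{2d}}{d+1}\le\sum_{m=0}^d\big(2^{-m}\Prob(J=m)\big)^2\le\gamma_d\le\rho^{2d}.
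\end{equation}
For a fixed integer $\ell\ge1$ and $d>\ell$,
\[
\E\big[4^{-\max(J,J')}\one\{\min(J,J')<\ell\}\big]
\le2\rho^d\,\Prob(J<\ell)
\le2\rho^d\,\ell d^\ell(1-1/S)^{d-\ell}=o(\gamma_d),
\]
because $1-1/S<\rho$. Consequently, if $\eta(m,m')$ is bounded and tends to $0$ as $\min(m,m')\to\infty$, then
\begin{equation}\label{eq:eta}
\E\big[4^{-\max(J,J')}\eta(J,J')\big]=o(\gamma_d).
\end{equation}

\textbf{(ii)} Fix $a\in\{1,k\}$. For $m\ge0$, cut the $j$th side of each $Q_b$ at the multiples of $h=2^{-m}/a$. Let $P_{j,m}$ average a function over the resulting intervals in the coordinate $x_j$, with the other coordinates held fixed. Put $D_{j,m}=I-P_{j,m}$. These operators are orthogonal projections on $L^2(\mu)$. They all commute: by Fubini's theorem for different $j$, and because the intervals are nested for equal $j$. Moreover,
\[
D_{j,m}D_{j,m'}=D_{j,\max(m,m')},\qquad P_{\Pi^a_\bm}=\prod_{j=1}^SP_{j,m_j}.
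\]
For every $g\in L^2(\mu)$, $\|D_{j,m}g\|\to0$ as $m\to\infty$. This is clear for continuous $g$ and follows in general by density.

On an interval of length at most $h$, a Lipschitz function $g$ differs from its mean by at most $\int|g'|\le(h\int|g'|^2)^{1/2}$. Squaring and integrating gives
\begin{equation}\label{eq:poincare}
\|D_{j,m}g\|\le h\|\partial_jg\|
\end{equation}
whenever $g$ is Lipschitz in $x_j$ on each of our intervals, the derivative being taken inside the intervals.

Let $w=P_{j,m}\partial_jf$, which is constant in $x_j$ on each interval. Applying \eqref{eq:poincare} to $g=f-x_jw$ gives
\[
\|D_{j,m}f-wD_{j,m}x_j\|\le h\|D_{j,m}\partial_jf\|=o(h)\qquad(m\to\infty).
\]
The mean square of $D_{j,m}x_j$ on an interval is its squared length divided by $12$. All intervals have length $h$, except possibly the first and last in each cluster, which together account for mass at most $2kh$. Since $|w|\le L$ and $w\to\partial_jf$ in $L^2(\mu)$, we conclude that
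\begin{equation}\label{eq:diag}
\|D_{j,m}f\|^2=4^{-m}\Big\{\frac{\|\partial_jf\|^2}{12a^2}+o(1)\Big\}.
\end{equation}

Now let $i\ne j$. Within each $Q_b$, the function $D_{j,m'}f$ is Lipschitz in $x_i$, with derivative $D_{j,m'}\partial_if$. For $m\ge m'$, commutativity and \eqref{eq:poincare} give
\begin{equation}\label{eq:offdiag}
\langle D_{i,m}f,D_{j,m'}f\rangle=\|D_{i,m}D_{j,m'}f\|^2\le4^{-m}\|D_{j,m'}\partial_if\|^2 .
\end{equation}
For $m<m'$, exchange the roles of $(i,m)$ and $(j,m')$. Together, \eqref{eq:diag} and \eqref{eq:offdiag} show that for all $i$ and $j$,
\[
\langle D_{i,m}f,D_{j,m'}f\rangle=4^{-\max(m,m')}\Big\{\one\{i=j\}\frac{\|\partial_jf\|^2}{12a^2}+\eta_{ij}(m,m')\Big\},
\]
where $\eta_{ij}$ is bounded and tends to $0$ as $\min(m,m')\to\infty$. Put $R_j=\E D_{j,J}$. Averaging over $(m,m')=(J,J')$ and using \eqref{eq:eta}, we obtain
\begin{equation}\label{eq:gram}
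\langle R_if,R_jf\rangle=\gamma_d\Big\{\one\{i=j\}\frac{\|\partial_jf\|^2}{12a^2}+o(1)\Big\}.
\end{equation}

\textbf{(iii)} Put $R=I-\E_\bK\prod_jP_{j,K_j}$. The finitely many commuting projections $D_{j,m}$ with $m\le d$ split $L^2(\mu)$ into orthogonal subspaces, on each of which every $D_{j,m}$ acts as $0$ or $1$. Fix one such subspace, and let $F_j$ be the event that $D_{j,K_j}$ acts on it as $1$. Since $K_j$ has the law of $J$, the operator $R_j$ acts there as the scalar $u_j=\Prob(F_j)$. The operator $R$ acts as $u=\Prob(\bigcup_jF_j)$. Therefore $\max_ju_j\le u\le\sum_ju_j$, which implies
\[
\Big|u^2-\sum_ju_j^2\Big|\le\sum_{i\ne j}u_iu_j .
\]
(For the lower bound on $u^2$, let $u_i$ be the largest of the $u_j$ and use $u_j^2\le u_iu_j$ for $j\ne i$.) Multiply by the squared norm of the component of $f$ in the subspace, and sum over subspaces:
\[
\Big|\|Rf\|^2-\sum_j\|R_jf\|^2\Big|\le\sum_{i\ne j}\langle R_if,R_jf\rangle .
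\]
By \eqref{eq:gram}, for both $a=1$ and $a=k$,
\begin{equation}\label{eq:bias}
\big\|f-\E_\bK P_{\Pi^a_\bK}f\big\|^2=\|Rf\|^2\sim\frac{G\gamma_d}{12a^2}.
\end{equation}

\textbf{(iv)} Let $\hat Y=\E_\bK\hat f_{\Pi_\bK}$ be any of the three predictors in \eqref{eq:mixture}. By \eqref{eq:cells}, $\|f-P_{\Pi_\bm}f\|\le L\delta_\bm$. Also $\E\delta_\bK=S\rho^d$. Minkowski's inequality and Lemma~\ref{lem:reg} give
\begin{equation}\label{eq:sampling}
\Big(\E\big\|\hat Y-\E_\bK P_{\Pi_\bK}f\big\|^2\Big)^{1/2}
\le\Big(\frac{2k2^d}{n}\Big)^{1/2}LS\rho^d+\|f\|e^{-n/(2k2^d)}
=o(\sqrt{\gamma_d}),
\end{equation}
where the last step uses \eqref{eq:depth}, \eqref{eq:empty} and \eqref{eq:gamma}. With \eqref{eq:bias} and the triangle inequality, this proves the claims for $\hat Y_E$ and $\hat Y_U$.

It remains to treat $\hat Y_M$. The functions $P_{\Pi^M_\bm}f$ and $P_{\Pi^1_\bm}f$ agree except on grid boxes that meet two clusters in positive measure. Such a box has one of the points $(b/k,\dots,b/k)$, $1\le b<k$, in its interior. So there are fewer than $k$ of these boxes, each of mass at most $k^{S-1}2^{-d}$. On each of them, the two functions differ by at most $L\delta_\bm$. Hence, by \eqref{eq:gamma},
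\[
\big\|\E_\bK P_{\Pi^M_\bK}f-\E_\bK P_{\Pi^1_\bK}f\big\|\le(k^S2^{-d})^{1/2}LS\rho^d=o(\sqrt{\gamma_d}).
\]
Combining this with \eqref{eq:sampling}, and with \eqref{eq:bias} for $a=1$, gives $\MSE(\hat Y_M)\sim G\gamma_d/12$.
\end{proof}

\begin{remark}[The depth condition]\label{rem:log}
Condition \eqref{eq:depth} cannot be weakened to $2^d/n\to0$. Take $S=1$, $k=2$ and $f(x)=x$. Choose $d$ so that $\tau=n/2^d$ is of order $\sqrt{\log n}$; then $\tau\to\infty$ and $\tau=o(d)$. Lemma~\ref{lem:reg} gives $\MSE(\hat Y_M)=O(4^{-d}+e^{-\tau})=O(e^{-\tau})$. On the other hand, \eqref{eq:exact} gives $\MSE(\hat Y_E)\ge\frac14(1-2^{-d-1})^n\sim\frac14e^{-\tau/2}$. Empty leaves dominate, and the RMSE ratio tends to infinity.
\end{remark}

\subsection{Proof of Corollary \ref{cor:depths}}

\begin{proof}
By Theorem~\ref{thm:main}, the ratio is asymptotic to $k^{-1}(\gamma_{d_E}/\gamma_{d_M})^{1/2}$. As in \cite{MFLL}, we use the Poisson kernel. If $T$ has density $3/\{2\pi(5-4\cos t)\}$ on $[-\pi,\pi]$, then $\E e^{\mathrm{i}mT}=2^{-|m|}$ for all integers $m$. Since $2\max(J,J')=J+J'+|J-J'|$,
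\[
\gamma_d=\E\big[2^{-J-J'}e^{\mathrm{i}(J-J')T}\big]=\E Z^d,
\qquad Z=\Big|1-\frac1S+\frac{e^{\mathrm{i}T}}{2S}\Big|^2 .
\]
By Cauchy--Schwarz, $\gamma_{d+1}/\gamma_d$ is nondecreasing. Its limit equals $\lim\gamma_d^{1/d}$, which is $\rho^2<1$ by \eqref{eq:gamma}. Every subsequence has a further subsequence along which $d_E-d_M$ is a constant $t$, tends to $+\infty$, or tends to $-\infty$. The ratio then tends to $\rho^t/k$, $0$ or $\infty$, respectively.
\end{proof}

\end{document}
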